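# Soft walls and crystallized noise at the edge of β-random matrices: local large deviations for finitely many cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Airy$_\beta$ points $a_i$ are, up to a sign, the eigenvalues of a Schrödinger operator with a linear plus white noise potential. Weighting them by $e^{-\mathsf L}$, with $\mathsf L=t\sum_i\phi(u+t^{-2/3}a_i)$, forces a deviation of speed $t^2$. We determine the potential which produces it, on the scale of one wavelength, near a macroscopic position $x>0$.

We allow every $\beta>0$, and locally $H^1$ walls of either sign which vanish deep in the bulk and whose slope grows at most like a power smaller than $1/2$. We assume that the edge Coulomb gas attached to $x$ is *regular*: its effective potential vanishes on finitely many intervals or points, and its density is almost everywhere positive there. Piecewise convex walls are regular at every $x$. Under these assumptions:

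*(i)* The local potential satisfies a large deviation principle of speed $t$. The rate is explicit in terms of its transmission coefficient, its bound states and the Coulomb gas.

*(ii)* With exponentially high probability the noise is close, at every point of a macroscopic interval, to a finite-gap potential whose bands are the cuts of the gas. Bound states are allowed only at isolated zeros of the effective potential.

*(iii)* These potentials are exactly the uniformly locally $L^2$ ground states of the associated Peierls–Fröhlich functional on the line.

---

Linear statistics at the soft edge of a random matrix spectrum govern the lower tail of the Kardar–Parisi–Zhang (KPZ) equation [2–4] and the energy of fermions in a disordered trap [1]. Their large deviations can be computed from the eigenvalues, which form a Coulomb gas. They can also be computed from the stochastic Airy operator (SAO) [5,6], whose randomness is a white noise.

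Krajenbrink and Le Doussal [1] showed that these two calculations, and two others, agree for a class of monotone soft walls. On the operator side they take the optimal noise to vary slowly, so that the WKB approximation applies. They left open the walls for which the saddle point is not unique or the gas splits into several cuts. Such a splitting occurs in the bulk when the gas is pulled [7].

The closest rigorous results concern the speed $t^2$. Tsai [4] proved that a slowly varying noise gives the correct rate for the KPZ wall, using a variational principle special to that wall. Zhong [8] proved the large deviation principle (LDP) for the empirical measure of the Airy$_\beta$ process at integer $\beta$. Quastel and Rodriguez [9] obtained an LDP for the Airy line ensemble, and used it to detect oscillations in the associated dispersive equations without determining their form.

A change of the noise over one wavelength affects the exponent only at order $t$, so principles of speed $t^2$ cannot see it. Here we resolve this finer scale. We find that the Coulomb gas fixes the cost of every local configuration of the noise. When the gas splits, the WKB profile is replaced by a periodic or quasi-periodic crystal.

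*The weighted operator.* Let $V$ be a unit white noise. Rescaling the SAO gives

$$H_t=-\partial_y^2+q_t,\qquad q_t(y)=\frac yt+\frac{2}{\sqrt{\beta t}}\,V(y),\qquad y>0, \tag{1}$$

with a Dirichlet condition at $0$. Its eigenvalues are $-t^{-2/3}a_i$ [6]. Wavelengths are of order one in $y$, and the macroscopic position of [1] is $x=y/t$. With $\Phi(\lambda)=\phi(u-\lambda)$, we study the measure

$$d\mathbb P_t=\frac{e^{-\mathsf L}}{\mathbb E[e^{-\mathsf L}]}\,d\mathbb P,\qquad \mathsf L=t\,{\rm Tr}\,\Phi(H_t). \tag{2}$$

We call $\Phi$ a *wall* if:

- $\Phi\in H^1_{\rm loc}(\mathbb R)$;
- $\Phi=0$ on some half-line $[b_0,\infty)$;
- $|\Phi'(\lambda)|\le C|\lambda|^\alpha$ near $-\infty$, for some $0\le\alpha<1/2$.

This includes the pushing and pulling monomials $\pm(u-\lambda)_+^\gamma$ with $1/2<\gamma<3/2$.

Let $\mathcal X$ be the space of distributions $q=w'$ with $w\in C(\mathbb R)$ and $w(0)=0$, under locally uniform convergence of $w$. We extend $q_t$ by zero to $y<0$ and write $\tau_yq=q(y+\cdot)$. Let $\mathcal B_M$ be the set of $q$ with $\sup_a\int_a^{a+1}q^2\le M$, and let $\mathcal B=\bigcup_M\mathcal B_M$.

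*Electrostatic Coulomb gas.* To each position $x$ we attach the gas whose unperturbed density is $\pi^{-1}\sqrt{(\lambda-x)_+}$. The logarithmic potential of this density is $U^0(z)=-\frac23{\rm Re}\,(x-z)^{3/2}$.

Let $U_x$ be the largest subharmonic function on $\mathbb C$ such that $U_x-U^0$ is bounded above and $\beta U_x\le\Phi$ on $\mathbb R$. The equilibrium measure, the effective potential and the contact set are

$$\rho_x=\frac1{2\pi}\nabla^2U_x,\qquad W_x=\Phi-\beta U_x\ge0,\qquad K_x=\{\lambda\in\mathbb R:W_x(\lambda)=0\}. \tag{3}$$

The measure $\rho_x$ is carried by $K_x$. These are the equilibrium conditions of the edge gas of [1,3].

We call $x$ *regular* if $K_x$ has finitely many connected components and Lebesgue measure on $K_x$ is absolutely continuous with respect to $\rho_x$. No square-root behavior is required, and $K_x$ may have isolated points.

*Large deviations of the noise.* For $q\in\mathcal B$, let $H_q=-\partial^2+q$ on the whole line. For ${\rm Im}\,z>0$, let $\psi_\pm$ solve $-\psi''+q\psi=z\psi$ and be square integrable at $\pm\infty$. The Weyl functions $m_\pm=\pm\psi_\pm'(0)/\psi_\pm(0)$ define a transmission coefficient $T_q\in[0,1]$ by

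$$T_q(\lambda)^2=\frac{4\,{\rm Im}\,m_+\,{\rm Im}\,m_-}{|m_++m_-|^2}\,(\lambda+i0). \tag{4}$$

**Theorem 1.** *Let $\beta>0$, let $\Phi$ be a wall, and let $x>0$ be regular. If $y_t/t\to x$, then the laws of $\tau_{y_t}q_t$ under $\mathbb P_t$ satisfy an LDP on $\mathcal X$ with speed $t$. The good rate function is*

$$I_x(q)=\beta\int\log\frac1{T_q(\lambda)}\,\rho_x(d\lambda)+{\rm Tr}\,W_x(H_q)\qquad (q\in\mathcal B), \tag{5}$$

*and $I_x=+\infty$ outside $\mathcal B$.*

Thus reflection at energy $\lambda$ is penalized in proportion to the density of the gas, and a bound state at $\lambda$ costs $W_x(\lambda)$.

For $\Phi=0$, Schilder's theorem gives the rate $\frac\beta8\int(q-x)^2$, and (5) reduces to the Zakharov–Faddeev trace formula [10]. Rates made of an entropy and a sum over outliers were found by Gamboa, Nagel and Rouault [11] for spectral measures at the *end* of a random Jacobi matrix. There the joint law of eigenvalues and weights is explicit. Theorem 1 concerns an interior point and uses no such law.

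*Crystallization.* The zero set of (5) is

$$\mathcal R_x=\{q\in\mathcal B:\ \sigma(H_q)\subset K_x,\ \ T_q=1\text{ a.e. on }K_x\}. \tag{6}$$

If $K_x$ consists of $r+1$ nondegenerate intervals, this is the $r$-dimensional torus of finite-gap potentials with spectrum $K_x$. If $K_x$ also has isolated points, these may occur as eigenvalues.

**Theorem 2.** *Under the assumptions of Theorem 1, for every open set $O\supset\mathcal R_x$ there are $c,\eta>0$ such that, for large $t$,*

$$\mathbb P_t\big(\tau_yq_t\in O\ \text{ for all } y \text{ with } |y/t-x|\le\eta\big)\ge1-e^{-ct}. \tag{7}$$

The interval in (7) contains of order $t$ wavelengths, and (7) excludes even one defect among them. If $r\ge1$, every constant potential has infinite rate, so the noise does not follow any slowly varying profile.

*Ground states.* Formally, $\mathbb P_t$ is near $x$ a Gibbs measure at inverse temperature $t$ for the Peierls–Fröhlich energy ${\rm Tr}\,\Phi(H_q)+\frac\beta8\int(q-x)^2$.

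Call $\tilde q$ a *local modification* of $q\in\mathcal B$ if $\tilde q-q$ is in $L^2$ and has compact support. The energy difference is then

$$\Delta(q,\tilde q)=\lim_{R\to\infty}\big[F_{(-R,R)}(\tilde q)-F_{(-R,R)}(q)\big]+\frac\beta8\int\big[(\tilde q-x)^2-(q-x)^2\big], \tag{8}$$

where $F_{(a,b)}$ is the trace of $\Phi$ for the Dirichlet operator on $(a,b)$. A *ground state* is a $q\in\mathcal B$ with $\Delta(q,\tilde q)\ge0$ for all its local modifications.

**Theorem 3.** *If $\Phi$ is a wall and $x$ is regular, the set of ground states is $\mathcal R_x$.*

Finite-gap extremizers of the energy per unit length go back to Belokolos [12] and to Brazovskii, Dzyaloshinskii and Krichever [13]. See [14] for related optimizers of a Lieb–Thirring inequality. Theorem 3 assumes no periodicity. It also rules out kinks and other localized defects of positive rate, which do not change the energy per unit length.

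*Examples of soft walls.* In our variables the saddle point equation SP1 of [1] reads $X(x+v_*)=x$, where

$$X(c)=c+\frac2{\beta\pi}\int_c^\infty\frac{\Phi'(\lambda)\,d\lambda}{\sqrt{\lambda-c}}. \tag{9}$$

**Proposition 4.** *Let $\Phi$ be a wall.*

*(a) Suppose $X$ is continuous and strictly increasing, which is the condition $\Omega_2$ of [1]. Then every $x$ is regular, $K_x=[X^{-1}(x),\infty)$, and $\mathcal R_x$ consists of the constant $X^{-1}(x)$.*

*(b) Suppose $\Phi$ is convex on each of finitely many closed intervals covering $\mathbb R$. Then every $x$ is regular, and no concave corner of $\Phi$ belongs to $K_x$. If there are $r$ concave corners, all in $(x,\infty)$, then for small $\varepsilon>0$ the contact set of $\varepsilon\Phi$ consists of exactly $r+1$ nondegenerate intervals.*

With Theorem 2, part (a) proves that the noise follows the WKB profile of [1] for these walls. Part (b) shows that arbitrarily weak walls produce crystals with any number of gaps. This is the Peierls instability, with each concave corner acting as a Fermi level.

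*Method.* Every subsequential rate function $J$ satisfies $J(\tilde q)=J(q)+\Delta(q,\tilde q)$. A step-by-step sum rule in the manner of Killip and Simon [15,16] shows that (5) satisfies the same relation. Sum rules for periodic and finite-gap Jacobi matrices are in [17].

We then compare $J$ with (5) by exchanging long pieces of two potentials, as in uniqueness proofs for one-dimensional Gibbs states [18]. Remling's theorem [19] reduces the exchange to the finite-gap torus. There, a cross-ratio identity shows that a phase mismatch of size $d$ costs $o(d)$. As in Mermin–Wagner arguments, many small steps then remove any mismatch at no cost.

In conclusion, at regular positions the Coulomb gas determines the optimal disorder of the SAO and the cost of all its local deformations. We have not identified the law of the phase on the torus. Irregular positions, and walls growing like the power $3/2$ or faster, are not covered.

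---

# Supplementary Material

We fix $x$ and omit it from the notation. The constants $C,c>0$ may change from line to line. In Sections 3 to 6, $x$ is regular.

## 1. Mathematical preliminaries

### 1.1 Weyl functions and Dirichlet cuts

For $q=w'\in\mathcal X$, the equation $-\psi''+q\psi=z\psi$ is the linear system for $(\psi,\psi'-w\psi)$ with matrix

$$\begin{pmatrix}w&1\\-z-w^2&-w\end{pmatrix}.$$

Its solutions are $C^1$ and depend continuously on $q$. Weyl theory applies to such operators, including $H_t$ [20]. Finite endpoints carry Dirichlet conditions unless stated otherwise. We write $N_{(a,b)}(\lambda)$ for the number of eigenvalues at most $\lambda$, so that $F_{(a,b)}=-\int\Phi'N_{(a,b)}$.

Let $\omega$ be the oscillation of $w$ on an interval of length $\ell$. For real $\psi\in H^1$ on this interval, integration by parts gives

$$\Big|\int q\psi^2\Big|\le\frac\omega\ell\|\psi\|^2+4\omega\|\psi\|\|\psi'\|\le\frac12\|\psi'\|^2+\Big(\frac\omega\ell+8\omega^2\Big)\|\psi\|^2. \tag{S1}$$

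Hence $F_{(a,b)}$ is continuous on $\mathcal X$ for bounded intervals. Also, all operators with potential in $\mathcal B_M$ have a common lower bound. The set $\mathcal B_M$ is compact in $\mathcal X$, and its elements are limit point at $\pm\infty$.

For Herglotz functions $m_-,m_+$ put

$$g=\frac{-1}{m_-+m_+},\qquad \xi=\frac1\pi\arg g(\cdot+i0)\in[0,1],\qquad B(m_-,m_+)=-\int\Phi'\xi .$$

Cut an operator with discrete spectrum on $(a,c)$ at the point $b$, and let $m_\mp$ be the Weyl functions of the two pieces at $b$. The rank-one spectral shift formula [21] gives $N_{(a,c)}=N_{(a,b)}+N_{(b,c)}+\xi$ almost everywhere. Thus

$$F_{(a,c)}=F_{(a,b)}+F_{(b,c)}+B(m_-,m_+).$$

Now take an operator on an interval containing $[a,b]$. Cut it at $a$, and then cut the right piece at $b$. Denote the resulting quantities by $g_a,\xi_a,B_a$ and $g_b,\xi_b,B_b$, and set $A_{[a,b]}=F_{(a,b)}+B_a+B_b$. In particular,

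$${\rm Tr}\,\Phi(H_t)=F_{(0,a)}+A_{[a,b]}+F_{(b,\infty)}, \tag{S2}$$

where the first cut is omitted if $a=0$.

**Locality.** Let $q_n\to q$ in $\mathcal X$, with $q\in\mathcal B$. Let $m_\pm^n$ be Weyl functions for $q_n$ on intervals of length $R_n\to\infty$, where $R_n=\infty$ is allowed. Then $m^n_\pm\to m_\pm$ pointwise. Indeed, $m_\pm^n(z)$ lies in the Weyl disc of $q_n$ at any fixed distance. These discs converge to those of $q$, which shrink to a point.

Since $\arg g$ is the Poisson integral of $\pi\xi$, convergence of Weyl functions implies weak-$*$ convergence of $\xi$ in $L^\infty$. Hence $B$ converges whenever $\Phi'\in L^1$ or the operators have a common lower bound.

It follows that the limit in (8) exists. It equals $A_{[a,b]}(\tilde q)-A_{[a,b]}(q)$ whenever $\tilde q=q$ outside $[a,b]$.

### 1.2 Finite-gap potentials

Let $E=[E_0,E_1]\cup\dots\cup[E_{2r},\infty)$ with $E_0<\dots<E_{2r}$, and put $R(z)=\prod_j(E_j-z)$. Let $\mathcal T(E)$ be the set of $p\in\mathcal B$ with $\sigma(H_p)\subset E$ and $T_p=1$ a.e. on $E$. The last condition is the usual reflectionless condition $m_+=-\overline{m_-}$. We use the following classical description [22,23].

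The set $\mathcal T(E)$ is a torus $\{p_\theta:\theta\in\mathbb R^r/\mathbb Z^r\}$. Here $p_\theta(y)$ is smooth in $(\theta,y)$, and $\tau_yp_\theta=p_{\theta+y\Omega}$ for a fixed vector $\Omega$. The Weyl functions are

$$m_\pm=\frac{-\sqrt R\pm Q}{P},\qquad R=Q^2+PY. \tag{S3}$$

The real polynomials $P,Y$ have degrees $r,r+1$ and leading coefficients independent of $\theta$, while $\deg Q\le r-1$. All their coefficients are smooth functions of $\theta$.

### 1.3 Two quoted results

A *right limit* of $q\in\mathcal B$ is a limit of $\tau_{b_n}q$ with $b_n\to+\infty$. By Weyl's criterion, its spectrum lies in the essential spectrum of $H_q$. Left limits are defined in the same way.

**Remling's theorem [19].** Every right limit of $q\in\mathcal B$ is reflectionless almost everywhere on $\{\lambda:{\rm Im}\,m_+(\lambda+i0)>0\}$. By symmetry the same holds for left limits and $m_-$.

**Semicontinuity of entropy [15, Section 5].** Let $\varphi\ge0$ be square integrable on a compact interval. Then $\mu\mapsto\int\varphi\log(d\mu_{\rm ac}/d\lambda)\,d\lambda$ is upper semicontinuous under weak convergence of finite measures on that interval.

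## 2. Details for the Section "Electrostatic Coulomb gas"

Put $S=-2\partial_zU$ and $\kappa=\sqrt{x-z}$, with ${\rm Re}\,\kappa>0$.

**Lemma 1.** *(a) The function $U$ exists and is continuous, and $U-U^0$ is bounded. The set $K$ is closed, is bounded below, and carries $\rho$. The function $S$ is Herglotz with measure $\rho$.*

*(b) If $\Phi$ is convex on an interval, then $K$ meets that interval in a connected set. The set $K$ contains a half-line, and $S=-\kappa+O(|\kappa|^{-3})$ at infinity.*

*(c) Suppose $K$ has finitely many components. Then $U|_{\mathbb R}\in H^1_{\rm loc}$, and $S+\kappa$ lies in the Hardy space $H^2(\mathbb C_+)$. Hence $\rho$ has a density in $L^2_{\rm loc}$, which is $O(\sqrt\lambda)$ at $+\infty$, and $S(\lambda+i0)=-U'+i\pi\rho$.*

*Proof.* (a) By the growth condition on $\Phi$, the function $U^0-C$ is a competitor for large $C$. For any competitor $\tilde U$, the maximum principle in $\mathbb C\setminus[x,\infty)$ gives

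$$\tilde U\le U^0+C_0,\qquad C_0=\beta^{-1}\sup_{[x,\infty)}\Phi. \tag{S4}$$

In each half-plane, $\tilde U-U^0$ is therefore at most the Poisson integral of the bounded continuous function $\min(C_0,\Phi/\beta-U^0)$. So the upper regularization of the supremum of all competitors is itself a competitor. This is $U$.

The set $K$ is closed by upper semicontinuity, and bounded below by (S4). In a small disc around a point outside $K$, harmonic replacement preserves the constraints. Thus $U$ is harmonic off $K$. Since $U|_K=\Phi/\beta$ is continuous, the continuity principle for potentials [24] shows that $U$ is continuous.

We have $U(\bar z)=U(z)$ and $U=O(|z|^{3/2})$. Hadamard's representation [24] then gives, for $\lambda_0<\inf K$ and a real $c_0$,

$$S(z)=c_0+\int\Big(\frac1{\lambda-z}-\frac1{\lambda-\lambda_0}\Big)\rho(d\lambda).$$

The support of $\rho$ is unbounded, since otherwise $U=O(|z|)$.

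(b) On $\mathbb R\setminus K$ we have $U''=-S'<0$. If $\Phi$ were convex on a bounded component of $\mathbb R\setminus K$, then $W$ would be convex and positive there and would vanish at both ends. This is impossible, which proves the first claim. Applying it to $[b_0,\infty)$ shows that $K$ contains a half-line.

For large $|\kappa|$, the function $U-U^0$ is now bounded and harmonic in ${\rm Re}\,\kappa>0$, and it vanishes on the imaginary axis. Odd reflection gives a convergent expansion $U-U^0={\rm Re}\sum_{j\ge1}c_j\kappa^{-j}$. Differentiating gives the estimate for $S$.

(c) On a bounded component $(a,b)$ of $\mathbb R\setminus K$, concavity and $\beta U\le\Phi$ give

$$\frac{\Phi(b)-\Phi(\lambda)}{b-\lambda}\le\beta U'(\lambda)\le\frac{\Phi(\lambda)-\Phi(a)}{\lambda-a}.$$

Hardy's inequality yields $U'\in L^2(a,b)$. On the unbounded component the lower bound still holds, and $U'$ is decreasing. Hence $U\in H^1_{\rm loc}$.

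By (b), $(U-U^0)'\in L^2(\mathbb R)$. Since $U-U^0$ is the Poisson integral of its boundary values, $S+\kappa\in H^2(\mathbb C_+)$. ∎

## 3. The sum rule

**Lemma 2.** *If $\tilde q$ is a local modification of $q\in\mathcal B$, then*

$$I(\tilde q)=I(q)+\Delta(q,\tilde q). \tag{S5}$$

*Proof.* By symmetry we may assume $I(q)<\infty$. Let $h=\tilde q-q$ be supported in $[a,b]$. Tildes will refer to $\tilde q$.

*Step 1: the perturbation determinant.* Normalize the Weyl solutions by $\psi_-(a)=\psi_+(b)=1$, and let $\mathcal W=\psi_+\psi_-'-\psi_+'\psi_-$. Let $\psi_0$ be the solution with $\psi_0(a)=0$ and $\psi_0'(a)=1$.

Evaluating Wronskians at $a$ and $b$ gives $\mathcal W=\psi_+(a)/g_a$ and $\psi_+(a)=\psi_0(b)/g_b$. Therefore

$$\Theta:=\frac{\tilde{\mathcal W}}{\mathcal W}=\frac{\tilde\psi_0(b)}{\psi_0(b)}\cdot\frac{g_a}{\tilde g_a}\cdot\frac{g_b}{\tilde g_b}.$$

Choose the branch of $\log\Theta$ which is real near $-\infty$.

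The function $\psi_0(b)$ is entire of order $1/2$ in $z$, and its zeros are the Dirichlet eigenvalues on $(a,b)$. So the argument of the first factor is the Poisson integral of $-\pi(\tilde N_{(a,b)}-N_{(a,b)})$. This difference is bounded, since both counting functions equal $(b-a)\sqrt{\lambda_+}/\pi+O(1)$. Thus $\arg\Theta$ is bounded on $\mathbb C_+$, with boundary values $-\pi\zeta$, where

$$\zeta=(\tilde N_{(a,b)}-N_{(a,b)})+(\tilde\xi_a-\xi_a)+(\tilde\xi_b-\xi_b).$$

Put $h_2=\int[(\tilde q-x)^2-(q-x)^2]$. By Section 1.1,

$$\Delta(q,\tilde q)=-\int\Phi'\zeta+\frac\beta8h_2. \tag{S6}$$

*Step 2: large $z$.* Let $G_q(y)=\psi_+(y)\psi_-(y)/\mathcal W$ be the diagonal Green function. Differentiating the Wronskian with respect to the potential gives

$$\log\Theta=\int_0^1\!\!\int h\,G_{q+\vartheta h}\,dy\,d\vartheta .$$

Take $z=x+is$ with $s\to\infty$. On $\mathcal B_M$ we have

$$\sup_y\int e^{-{\rm Re}\,\kappa|y-y'|}|q(y')-x|\,dy'=O(|\kappa|^{-1/2}).$$

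The resolvent series therefore gives, uniformly in $y$,

$$G_q(y)=\frac1{2\kappa}-\frac1{4\kappa^2}\int e^{-2\kappa|y-y'|}(q(y')-x)\,dy'+O(|\kappa|^{-4}).$$

The kernel $\kappa e^{-2\kappa|y|}$ is an approximate identity, so

$$\log\Theta=\frac1{2\kappa}\int h-\frac{h_2}{8\kappa^3}+o(|\kappa|^{-3}).$$

Since $\kappa^2=-is$, Lemma 1(b) implies

$$s\,{\rm Im}\,(S\log\Theta)(x+is)\longrightarrow h_2/8.$$

*Step 3: the Poisson formula.* Map $\mathbb C_+$ onto the disc. Then $\log\Theta$ belongs to every Hardy space $H^p$ with $p<\infty$, because its imaginary part is bounded. By Lemma 1(c), $S\in H^p$ for $p<2$. Their product is in the Hardy space of exponent one, and is the Poisson integral of its boundary values. Hence

$$\lim_{s\to\infty}\int\frac{s^2}{(\lambda-x)^2+s^2}\,\big(\rho\log|\Theta|+U'\zeta\big)\,d\lambda=\frac{h_2}8. \tag{S7}$$

At almost every real energy, the fluxes $j_\pm=\pm{\rm Im}(\overline{\psi_\pm}\psi_\pm')$ are independent of $y$, and $T_q^2=4j_+j_-/|\mathcal W|^2$. The fluxes are the same for $q$ and $\tilde q$, so $T_q=|\Theta|\,T_{\tilde q}$.

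The weights in (S7) increase to one, the functions $\log(1/T)$ are nonnegative, and $U'\zeta$ has bounded support. Monotone convergence gives

$$\int\log\frac1{T_{\tilde q}}\,d\rho=\int\log\frac1{T_q}\,d\rho+\frac{h_2}8-\int U'\zeta. \tag{S8}$$

*Step 4: bound states.* Since ${\rm Tr}\,W(H_q)<\infty$, the spectrum of $H_q$ outside $K$ is discrete. The same holds for $H_{\tilde q}$, which has the same essential spectrum.

Outside $K$, the function $\Theta$ is meromorphic. Thus $\zeta$ is there a bounded step function. It jumps by $+1$ at eigenvalues of $H_{\tilde q}$ and by $-1$ at those of $H_q$.

Integrate by parts on each of the finitely many components of $\mathbb R\setminus K$. The boundary terms vanish, because $W=0$ on $K$ and $\zeta=0$ near $-\infty$. Since $W'=0$ a.e. on $K$, we obtain

$${\rm Tr}\,W(H_{\tilde q})={\rm Tr}\,W(H_q)-\int W'\zeta .$$

Add $\beta$ times (S8), and use $W+\beta U=\Phi$ and (S6). ∎

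The flux formula also shows that $T_q$, and hence $I$, is invariant under translations.

**Lemma 3.** *The function $I$ is lower semicontinuous on each $\mathcal B_M$.*

*Proof.* Let $q_n\to q$ in $\mathcal B_M$. Write ${\rm Tr}\,W(H_q)=\int dy\int W\,d\mu_y$, where $\mu_y$ is the measure of the Herglotz function $G_q(y)$. By locality these measures converge vaguely. Fatou's lemma then handles the trace.

For the other term, write

$$\log\frac1{T}=-\log|2g|-\tfrac12\log{\rm Im}\,m_+-\tfrac12\log{\rm Im}\,m_- ,$$

and integrate against $\varphi=\rho\,1_{\lambda\le k}\in L^2$.

The functions $\log g_n$ converge pointwise and are bounded in $H^2$ of the disc. They therefore converge weakly, and the first contribution converges. The other two contributions are lower semicontinuous by Section 1.3, applied on an interval containing ${\rm supp}\,\varphi$ whose endpoints are not atoms of the limiting measures.

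Finally take the supremum over $k$, using $\log(1/T)\ge0$. ∎

## 4. Exchanging pieces of two potentials

For $p,q\in\mathcal B$, write $B(p,q)=B(m_-^p,m_+^q)$ and

$$D(p,q)=B(p,q)+B(q,p)-B(p,p)-B(q,q).$$

By compactness there are $a_n\to-\infty$ and $b_n\to+\infty$ such that

$$(\tau_{a_n}p,\tau_{a_n}q)\to(p_-,q_-),\qquad(\tau_{b_n}p,\tau_{b_n}q)\to(p_+,q_+).$$

For any such sequences, we call $\epsilon=D(p_-,q_-)+D(p_+,q_+)$ an *exchange cost* of $(p,q)$. Exchange costs are finite and symmetric in $p,q$. They are unchanged by local modifications.

Let $\hat p_n$ equal $q$ on $[a_n,b_n]$ and $p$ elsewhere. Let $\hat q_n$ equal $p$ on $[a_n,b_n]$ and $q$ elsewhere. These potentials lie in a common $\mathcal B_M$, and

$$\hat p_n\to q,\qquad\hat q_n\to p,\qquad\Delta(p,\hat p_n)+\Delta(q,\hat q_n)\to\epsilon. \tag{S9}$$

To see the last limit, note that the quadratic terms and the traces $F_{(a_n,b_n)}$ cancel. The eight remaining terms $B$ converge by locality.

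Let $\mathcal D=\{I<\infty\}$. Let $E$ be $K$ without its isolated points. Since $\rho$ has a density, $I=0$ on $\mathcal T(E)$.

**Lemma 4.** *Let $\delta:\mathcal D\to\mathbb R$ satisfy $\delta(q)\le\delta(p)+\epsilon$ for all $p,q\in\mathcal D$ and all their exchange costs $\epsilon$. Then $\delta$ is constant.*

*Proof. Step 1: small phase mismatches.* Let $p=p_\theta$ and $\tilde p=p_{\tilde\theta}$, and let $d$ be the distance from $\theta$ to $\tilde\theta$. Substituting (S3) in the cross-ratio of the four Weyl functions gives

$$\chi:=\frac{(m_-+\tilde m_+)(\tilde m_-+m_+)}{(m_-+m_+)(\tilde m_-+\tilde m_+)}=1-\frac{(Q-\tilde Q)^2+(P-\tilde P)(Y-\tilde Y)}{4R}. \tag{S10}$$

The last numerator has degree at most $2r-1$, and its coefficients are $O(d^2)$. Since $R$ has simple zeros, partial fractions give $|\chi-1|\le1/2$ outside discs of radius $Cd^2$ centered at the $E_j$.

The combination of the four arguments defining $D(p,\tilde p)$ is a branch of $-\arg\chi$ on $\mathbb C_+$ which vanishes near $-\infty$. For small $d$, the complement of the discs in $\mathbb C_+$ is connected, so this is the principal branch there. Since $\chi$ is real on $\mathbb R$, the boundary value of this branch vanishes outside the discs. Inside them it is bounded by $2\pi$. By Cauchy–Schwarz,

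$$|D(p,\tilde p)|\le2\sum_j\int_{|\lambda-E_j|\le Cd^2}|\Phi'|\le C'd\sum_j\|\Phi'\|_{L^2(|\lambda-E_j|\le Cd^2)}=o(d), \tag{S11}$$

uniformly in $\theta$.

*Step 2: glued crystals.* For arbitrary $\theta,\tilde\theta$, let $p_{\theta,\tilde\theta}$ equal $p_\theta$ on $y<0$ and $p_{\tilde\theta}$ on $y>0$.

By (S3), its spectrum outside $E$ is finite. On $E$, the reflectionless condition gives $T^{-2}=\chi$. The function $\log\chi$ has at most logarithmic singularities and is $O(\lambda^{-2})$ at infinity. By Lemma 1(c) it is $\rho$-integrable. Hence $p_{\theta,\tilde\theta}\in\mathcal D$.

Translations preserve phase differences. So if two pairs of phases are within distance $d$, every exchange cost of the corresponding glued potentials is $o(d)$, uniformly, by (S11). Join any two pairs of phases by $k$ steps of size $O(1/k)$, and let $k\to\infty$. This shows that $\delta(p_{\theta,\tilde\theta})$ is constant.

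*Step 3: general potentials.* Let $q\in\mathcal D$. By regularity, $T_q>0$ almost everywhere on $E$. Remling's theorem shows that all right limits of $q$ are reflectionless on $E$.

The essential spectrum of $H_q$ lies in $K$. A right limit of $q$ thus has spectrum in $K$, and hence essential spectrum in $E$. A right limit of that right limit is again a right limit of $q$, and its spectrum lies in $E$.

Therefore $\tau_{b_n}q\to p_{\theta_+}\in\mathcal T(E)$ for some $b_n\to\infty$. Pass to a subsequence along which $\theta_+-b_n\Omega$ converges on the torus, to $\tilde\theta$ say. Then $\tau_{b_n}p_{\tilde\theta}\to p_{\theta_+}$ as well.

Choose $\theta$ in the same way at $-\infty$. The pair $(q,p_{\theta,\tilde\theta})$ has an exchange cost equal to zero, so $\delta(q)=\delta(p_{\theta,\tilde\theta})$. ∎

## 5. Details for the Section "Large deviations of the noise"

In Sections 5.1 and 5.2 we assume that $\nu=\|\Phi'\|_{L^1}$ is finite. Section 5.3 removes this assumption. Throughout, $t\ge1$.

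### 5.1 Conditional law of the noise

Consider $[a,a+\ell]\subset[0,\infty)$ with $\ell\le1$. Let $Z$ be $\ell$ times the oscillation, on this interval, of a primitive of the noise term in (1). Then

$$\mathbb P(Z\ge s)\le Ce^{-cts^2/\ell^3}. \tag{S12}$$

By (S1), the form of $H_t$ on this interval, with free boundary conditions, is at least

$$\tfrac12\|\psi'\|^2+\big(a/t-\ell^{-2}(Z+8Z^2)\big)\|\psi\|^2 .$$

For $\lambda\le b_0$, its number of eigenvalues at most $\lambda$ is thus bounded by

$$C(1+Z)\,1\{Z+8Z^2\ge\ell^2(a/t-\lambda)\}. \tag{S13}$$

By the min-max principle, the sum of (S13) over a partition of the half-line bounds $N_{(0,\infty)}(\lambda)$.

Take $\ell=1$. Independence and (S12) show that $N_{(0,\infty)}(b_0)$ has all exponential moments. Since $|\Phi|\le\nu$, the measure $\mathbb P_t$ is well defined.

The bound (S13) also gives $|A_{[a,a+\ell]}|\le C\nu(1+Z)$. Condition on the noise outside the interval and use (S2). Jensen's inequality bounds the normalization from below. Under $\mathbb P_t$, the conditional density of the noise inside, with respect to its Gaussian law, is therefore at most

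$$\exp\big(C\nu t(1+Z)\big). \tag{S14}$$

The constants so far depend only on $\beta$ and $b_0$.

If an event $\Gamma$ depends only on the noise in a unit interval, Cauchy–Schwarz now gives

$$\mathbb P_t(\Gamma)\le e^{C_\nu t}\,\mathbb P(\Gamma)^{1/2}. \tag{S15}$$

### 5.2 Proof of Theorem 1 for integrable slope

Apply (S15) to the event that the primitive of the noise on $[y_t+j,y_t+j+1]$ has $1/3$-Hölder seminorm larger than $k+|j|$. Its $\mathbb P$-probability is at most $Ce^{-ct(k+|j|)^2}$. Summing over $j\in\mathbb Z$ and taking $k$ large shows that the laws of $\tau_{y_t}q_t$ are exponentially tight in $\mathcal X$.

Every sequence $t\to\infty$ thus has a subsequence along which an LDP holds with a good rate function $J$ [25, Lemma 4.1.23]. We have $\inf J=0$, and it suffices to prove $J=I$.

Schilder's theorem and (S15) give, for every $a$,

$$J(q)\ge\frac\beta{16}\int_a^{a+1}(q-x)^2-C_\nu ,$$

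where the integral is $+\infty$ if $q\notin L^2(a,a+1)$. Hence $J=\infty$ outside $\mathcal B$.

Let $q\in\mathcal B$ and $h\in C_c^\infty(a,b)$. The Cameron–Martin formula and (S2) give

$$\mathbb P_t(\tau_{y_t}q_t\in O+h)=\mathbb E_t\big[e^{-t\Delta_t};\ \tau_{y_t}q_t\in O\big].$$

Here $\Delta_t$ is the change of $A_{[y_t+a,y_t+b]}$ caused by adding $h(\cdot-y_t)$, plus

$$\frac\beta4\Big\langle h,\ \tau_{y_t}q_t-\frac{y_t+\cdot}{t}\Big\rangle+\frac\beta8\|h\|^2 .$$

By locality, $\Delta_t$ is uniformly as close as we wish to $\Delta(q,q+h)$ on this event, once $O$ is a small enough neighborhood of $q$ and $t$ is large. Shrinking $O$ gives

$$J(q+h)=J(q)+\Delta(q,q+h). \tag{S16}$$

For a general compactly supported $h\in L^2$, approximate $h$ in $L^2$ by smooth functions with a common compact support. Lower semicontinuity of $J$ gives "$\le$" in (S16). Interchanging $q$ and $q+h$ gives equality.

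Now take $p,q\in\mathcal B$ with exchange cost $\epsilon$. Lower semicontinuity of $J$, Lemma 3, and equations (S5), (S9) and (S16) give

$$J(q)+I(p)\le\liminf_n\big[J(\hat p_n)+I(\hat q_n)\big]=J(p)+I(q)+\epsilon. \tag{S17}$$

If $J(p)$ and $I(q)$ are finite, then so are $J(q)$ and $I(p)$. Each function is finite somewhere, so both are finite on the same set $\mathcal D$.

By (S17), $\delta=J-I$ satisfies the hypothesis of Lemma 4, and is therefore constant. Since $\inf J=\inf I=0$, we conclude that $J=I$. ∎

### 5.3 Growing walls

For a general wall put

$$\Phi^\Lambda(\lambda)=\Phi(\max(\lambda,-\Lambda)),\qquad \nu_\Lambda=\int_{-\Lambda}^\infty|\Phi'|=O(\Lambda^{1+\alpha}).$$

A superscript $\Lambda$ refers to this truncated wall.

By (S4), the constraints from $\Phi$ and $\Phi^\Lambda$ are both inactive below $-\Lambda$ when $\Lambda$ is large. The two walls then have the same $U$, $\rho$ and $K$. Their effective potentials agree above $-\Lambda$, and both exceed $c\Lambda^{3/2}$ below it. Hence

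$$\min(I,c\Lambda^{3/2})=\min(I^\Lambda,c\Lambda^{3/2}). \tag{S18}$$

Let $L\ge\Lambda$ and $\ell=L^{-1/2}$. On $[j\ell,(j+1)\ell]$, the bound (S13) at $\lambda=-L$ is at most

$$n_j=CZ_j^2\,1\{Z_j^2\ge c(1+j\ell^3/t)\}.$$

Fix a small $\varepsilon>0$, and take $\Lambda$ so large that $\nu_\Lambda\le\varepsilon\Lambda^{3/2}$. On the event $n_j\ne0$ we have $1+Z_j\le CZ_j^2$. So (S12) and (S14) give

$$\mathbb E_t^\Lambda\big[e^{\varepsilon tL^{3/2}n_j}\ \big|\ \text{noise outside the interval}\big]\le1+Ce^{-c(tL^{3/2}+j)} .$$

The constants do not depend on $\Lambda$ or $L$. Conditioning on one interval after another yields

$$\mathbb E_t^\Lambda\exp\big(\varepsilon tL^{3/2}N_{(0,\infty)}(-L)\big)\le1+Ce^{-ctL^{3/2}}. \tag{S19}$$

With $L_k=2^k\Lambda$, we have

$$|{\rm Tr}\,(\Phi-\Phi^\Lambda)(H_t)|\le\sum_{k\ge0}\nu_{2L_k}N_{(0,\infty)}(-L_k).$$

Since $\alpha<1/2$, the weights $\nu_{2L_k}/(\varepsilon L_k^{3/2})$ have sum at most one for large $\Lambda$. Convexity of the exponential and (S19) give

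$$\mathbb E_t^\Lambda\big|e^{-t\,{\rm Tr}(\Phi-\Phi^\Lambda)(H_t)}-1\big|\le Ce^{-ct\Lambda^{3/2}} .$$

Thus $\mathbb P_t$ is well defined, and its total variation distance from $\mathbb P_t^\Lambda$ is at most $Ce^{-ct\Lambda^{3/2}}$. Combine this with (S18) and the LDP for $\Phi^\Lambda$, and let $\Lambda\to\infty$. This gives both large deviation bounds for $\mathbb P_t$. By (S18) the level sets of $I$ are compact. Theorem 1 is proved. ∎

## 6. Details for the Sections "Crystallization" and "Ground states"

### 6.1 Proof of Theorem 2

The set $O'=\{q:\tau_sq\in O\text{ for all }0\le s\le1\}$ is open. It contains $\mathcal R$, which is translation invariant. Since $I$ is a good rate function with zero set $\mathcal R$, we have $I\ge3c$ outside $O'$ for some $c>0$.

Theorem 1 holds along every sequence with $t\to\infty$ and $y/t\to x$. Hence there is $\eta>0$ such that, for all large $t$,

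$$\sup_{|y/t-x|\le2\eta}\mathbb P_t(\tau_yq_t\notin O')\le e^{-2ct}.$$

A union bound over the $O(t)$ integers $y$ in this range gives (7). ∎

### 6.2 Proof of Theorem 3

If $I(q)=0$, then (S5) gives $\Delta(q,\tilde q)=I(\tilde q)\ge0$. So $q$ is a ground state.

Conversely, let $q$ be a ground state and take $p\in\mathcal T(E)$. In (S9) we have $\Delta(q,\hat q_n)\ge0$. Lemmas 2 and 3 then give

$$I(q)\le\liminf_n I(\hat p_n)=\liminf_n\Delta(p,\hat p_n)\le\epsilon<\infty.$$

So every ground state lies in $\mathcal D$.

For $q\in\mathcal D$, let $\delta(q)$ be the infimum of $I$ over the local modifications of $q$. For any $p,q\in\mathcal D$ with exchange cost $\epsilon$, we have

$$I(\hat p_n)+I(\hat q_n)\to I(p)+I(q)+\epsilon,\qquad\liminf_n I(\hat p_n)\ge I(q).$$

Therefore $\delta(q)\le\limsup_n I(\hat q_n)\le I(p)+\epsilon$. Minimizing over the local modifications of $p$ gives $\delta(q)\le\delta(p)+\epsilon$.

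By Lemma 4, $\delta$ is constant. It vanishes on $\mathcal T(E)$, so it vanishes on all of $\mathcal D$. For a ground state, (S5) gives $I(q)=\delta(q)=0$. ∎

## 7. Details for the Section "Examples of soft walls"

### 7.1 Proof of Proposition 4(a)

This is the Abel inversion which relates the equations SP1 and SP2 in [1].

The growth condition gives $X(c)\sim c$ at $\pm\infty$, so $c(\cdot)=X^{-1}$ is defined on all of $\mathbb R$. For $x_1>\max(x,b_0)$ set

$$\tilde U(z)=-\tfrac23{\rm Re}\,(x_1-z)^{3/2}+\int_x^{x_1}{\rm Re}\sqrt{c(x')-z}\;dx'.$$

This function is subharmonic, and harmonic off $[c(x),\infty)$. Moreover $\tilde U-U^0$ is bounded.

Fubini's theorem, equation (9) and the identity $\int_\lambda^s\frac{dc}{\sqrt{(s-c)(c-\lambda)}}=\pi$ give

$$\int_{-\infty}^{x_1}\sqrt{(c(x')-\lambda)_+}\,dx'-\tfrac23(x_1-\lambda)_+^{3/2}=\int_\lambda^\infty\frac{c-X(c)}{2\sqrt{c-\lambda}}\,dc=\frac{\Phi(\lambda)}\beta .$$

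Hence

$$\Phi(\lambda)-\beta\tilde U(\lambda)=\beta\int_{-\infty}^x\sqrt{(c(x')-\lambda)_+}\,dx' .$$

The right side is nonnegative and vanishes exactly on $[c(x),\infty)$. So $\tilde U$ is a competitor, and $\tilde U\le U$. The maximum principle off $[c(x),\infty)$ gives the reverse inequality. Thus $U=\tilde U$ and $K=[c(x),\infty)$.

The function ${\rm Re}\sqrt{c-z}$ has Riesz density $1/(2\pi\sqrt{\lambda-c})$ on $\lambda>c$. Since $c(\cdot)$ is continuous, $\rho$ has positive density on $(c(x),\infty)$, and $x$ is regular. Finally, the torus $\mathcal T([c,\infty))$ consists of the constant $c$. ∎

### 7.2 Proof of Proposition 4(b)

By Lemma 1(b), $K$ has finitely many components.

Consider an open interval in $K$ on which $\Phi$ is convex. Mollify $U$ in the real direction, obtaining $U_\varepsilon$. Extend $\partial_sU_\varepsilon(\lambda+is)$ evenly from $s>0$. The extension is positive, and it is harmonic off the real line. On the line its Laplacian is $-2U_\varepsilon''(\lambda)\,\delta(s)$. It is therefore superharmonic across any compact subinterval when $\varepsilon$ is small.

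Its value on the line is $\pi$ times the mollified density of $\rho$. The mean value inequality bounds this value below by a positive constant, locally uniformly and independently of $\varepsilon$. So $\rho$ has positive density on the interval. Finitely many such intervals cover $K$ up to a finite set, and $x$ is regular.

Suppose next that a concave corner $\lambda_1$ belongs to $K$. Put $k=U-U^0$. Since $\beta U\le\Phi$ with equality at $\lambda_1$, and $U^0$ is $C^1$ on $\mathbb R$, we have for small $s>0$

$$k(\lambda_1+s)+k(\lambda_1-s)-2k(\lambda_1)\le-cs .$$

The Poisson formula for the bounded function $k$ then gives

$$U(\lambda_1+is)-U(\lambda_1)\le-c's\log(1/s)+O(s)<0$$

for small $s$. This contradicts $\partial_sU={\rm Im}\,S>0$. Hence $\lambda_1\notin K$.

Finally, the $r$ concave corners divide $\mathbb R$ into $r+1$ intervals on which $\Phi$ is convex. The contact set meets each of them in a connected set and avoids the corners.

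For the wall $\varepsilon\Phi$ with $\varepsilon\le1$, the function $U^0-C\varepsilon$ is a competitor. Together with (S4), this gives $U\to U^0$ uniformly as $\varepsilon\to0$. Hence $\rho$ converges vaguely to $\pi^{-1}\sqrt{(\lambda-x)_+}\,d\lambda$. If all the corners lie in $(x,\infty)$, then $\rho$ charges each of the $r+1$ intervals for small $\varepsilon$. Since $\rho$ has a density, each of them contains a nondegenerate component of $K$. ∎
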